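# LIMITS OF SECOND DERIVATIVE BOUNDS FOR MINIMUM DELAY DISTRIBUTED ROUTING IN NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove limits on the second derivative approximations used in the routing algorithms of Bertsekas, Gafni and Gallager [1]. Their upper bound to the second derivatives of delay is computed by passing one number over each link. In a network of $N$ nodes it is too large by a factor of at most $N-1$. We show that in the worst case this factor is essentially unavoidable. Every distributed algorithm that never underestimates the second derivatives, and exchanges $N^{o(1)}$ bits per link, overestimates them by a factor $N^{1-o(1)}$ on some network of bounded degree. This holds even for randomized, interactive algorithms that know the topology. On networks of unrestricted degree, a constant factor requires $\Omega(N)$ bits per link, while $O(N\log N)$ bits suffice for data of logarithmic precision. We also show that the second algorithm of [1], which corrects a trial step of the first by means of an upper bound to Newton's method, can need exponentially many iterations on a quadratic problem in which all links have the same second derivative.

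## 1. Introduction

We consider the problem of supplying each node of a communication network with the second derivative of total delay with respect to its own traffic input. Gallager [2] showed that all the first derivatives can be computed exactly in one pass from the destination upstream. Bertsekas, Gafni and Gallager [1] improved his routing algorithm by scaling its steps with second derivatives. Finding no comparably simple way to compute these, they used an upper bound which can be carried along in the same pass.

An upper bound errs on the side of caution, but it has a price. If the curvature is overestimated by a factor $\rho$, the step is shortened by the same factor. For the bound of [1], $\rho$ can be of the order of the number of nodes $N$. It is natural to hope that a better recursion, a few additional passes, or knowledge of the topology would remove most of this loss. Our main result is that in the worst case they do not.

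In Section 2 we define a class of distributed algorithms which we call *safe*. They may use any pattern of communication, unlimited computation and randomization, but they may never return less than the true second derivative. We show that a variation of the recursion of [1] attains a factor $\lceil (N-1)/k\rceil$ with $k$ numbers per link. Among continuous recursions of the same additive form, a factor $(N-1)/(k+2)$ is necessary for infinitely many $N$.

Section 3 contains the main result. A safe algorithm that exchanges $B\ge\log N$ bits per link has worst case factor

$$\rho\ \ge\ N\cdot 2^{-O(\sqrt{\log N\,\log B})},$$

even if every node has at most two incoming and two outgoing links. Thus the exponent of $N$ obtained in [1] cannot be lowered without polynomially many bits per link. For networks of unrestricted degree we also obtain $B=\Omega(N/\rho^2)$. This determines the cost of a constant factor to within $O(\log N)$ for data of logarithmic precision.

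Section 4 concerns the other upper bound of [1], which is used to shorten a trial step so that a unit stepsize can be taken. We give a quadratic problem with $2n+2$ nodes and unit second derivatives in which the trial step leads directly to the optimum. The shortened steps leave the delay at least $n$ times its minimum for exponentially many iterations.

The closest earlier work on second derivatives is by Martens, Sutskever and Swersky [3]. They prove a superlinear lower bound for computing the diagonal of a Hessian *exactly* with arithmetic circuits of bounded depth. They also give a randomized estimator. In our setting it attains a factor $1\pm\varepsilon$ with high probability using $O(\varepsilon^{-2}\log N)$ numbers per link, but it is not safe. We know of no earlier lower bound for approximating these derivatives in a network.

In method, the closest work concerns the second moment of a data stream [4]. Chakrabarti and Kale [5] show that a deterministic approximation within a factor $\rho$, for a vector of dimension $n$, needs roughly $n/\rho^2$ bits of memory. From them we take the idea of altering the inputs of many parties at once while preserving the messages of each. Kamath, Price and Woodruff [6] use instances in which only a constant fraction of the parties agree, and we too settle for partial agreement. We obtain it from the blowing-up lemma of information theory [7].

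These streaming results concern the norm of a single vector. In a network, any single second derivative can be found exactly in two passes, so the difficulty lies in finding all of them together. What is new here is a network in which that task overloads the links, and in which the errors of successive stages multiply.

We finally mention that similar recursions are used in traffic assignment [8] and in the training of neural networks [9]. Our lower bound concerns only the squared row norms of a product of stochastic matrices, and does not depend on their interpretation as delays.

## 2. A Class of Algorithms for Bounding Second Derivatives

Consider a strongly connected network with nodes $1,\dots,N$ and $L$ directed links, in which all traffic is destined for node $N$. Let $O(i)$ be the set of nodes $\ell$ for which $(i,\ell)$ is a link. Node $i\ne N$ has input $r_i$ and total traffic $t_i$, of which it sends a fraction $\phi_{i\ell}$ over $(i,\ell)$. The routing $\phi$ is assumed *loopfree*, that is, the links with $\phi_{i\ell}>0$ form no directed cycle. The total delay is $D=\sum D_{i\ell}(t_i\phi_{i\ell})$. We write $D'_{i\ell}$ and $D''_{i\ell}>0$ for the derivatives of $D_{i\ell}$ at the current flow. We also write $[b]=\{1,\dots,b\}$, $\log$ for the logarithm to base 2, and $|\cdot|$ for the Euclidean norm of a vector or the size of a set.

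Let $\pi_j(i)$ be the fraction of the input at $i$ that passes through $j$, with $\pi_i(i)=1$. By equation (12) of [1], the second derivative $R_i=\partial^2D/\partial r_i^2$ is

$$R_i=\sum_{j\neq N}\pi_j(i)^2c_j,\qquad c_j=\sum_{\ell\in O(j)}\phi_{j\ell}^2D''_{j\ell}. \tag{1}$$

The first algorithm of [1] divides its step on link $(i,\ell)$ by $t_i(D''_{i\ell}+\bar R_\ell)$, where the upper bound $\bar R_\ell\ge R_\ell$ is generated by

$$\bar R_i=c_i+\Big(\sum_{\ell}\phi_{i\ell}\sqrt{\bar R_\ell}\Big)^2,\qquad \bar R_N=0. \tag{2}$$

We compare (2) with all algorithms that satisfy the following assumptions.

a) Every node knows the topology, and knows $\phi$ and $D''$ on its incoming and outgoing links. All nodes have access to a common random string.

b) The algorithm runs for finitely many synchronous rounds. In each round a node may send a separate message over each incident link, regardless of the direction of the link. Local computation is unrestricted.

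c) At the end each node $i\ne N$ produces an estimate $\hat R_i$.

The *record* of a link is the list, round by round, of everything sent over it in both directions. Whenever bits are counted, we take the data to be rational numbers with numerators and denominators at most $N^3$.

**Definition:** An algorithm is *safe* if, for all data and all $i$, we have $\hat R_i\ge R_i$ with probability one. It has *ratio* $\rho$ if $E\hat R_i\le\rho R_i$ for all data and all $i$. It has *cost* $B$ if, for each value of the random string, the record of each link takes at most $2^B$ values as the data vary.

Cost is what we mean by bits per link. An algorithm that runs for polynomially many rounds and sends $k$ messages of $O(\log N)$ bits over each link has cost $O(k\log N)$. A deterministic estimate lying between $R_i/\alpha$ and $\alpha R_i$ becomes safe, with ratio $\alpha^2$, on multiplication by $\alpha$. Our lower bounds therefore apply to every deterministic approximation.

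### Recursions That Pass k Numbers

Divide the nodes other than $N$ into $k$ groups of size at most $\lceil (N-1)/k\rceil$. Let $c_j^g=c_j$ if $j$ is in group $g$, and $c_j^g=0$ otherwise. Let $\bar R_i^g$ be generated by (2) with $c^g$ in place of $c$. For $k=1$ this is the bound of [1].

**Proposition 1:** For every $i$,

$$R_i\ \le\ \sum_{g=1}^k\bar R_i^g\ \le\ \Big\lceil\frac{N-1}{k}\Big\rceil R_i. \tag{3}$$

Furthermore there is a safe deterministic algorithm of cost $O(k\log N)$ and ratio $3\lceil (N-1)/k\rceil$.

**Proof:** Fix $g$. Let $v_i$ be the vector with coordinates $\pi_j(i)\sqrt{c_j^g}$, let $v_N=0$, and let $\sigma_i$ be the sum of the coordinates of $v_i$. With $e_i$ denoting the $i$th unit vector,

$$v_i=\sqrt{c_i^g}\,e_i+\sum_\ell\phi_{i\ell}v_\ell .$$

The two terms are orthogonal because $\phi$ is loopfree. Induction from the destination upstream gives

$$|v_i|\le\sqrt{\bar R_i^g}\le\sigma_i .$$

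Here the first inequality follows from the triangle inequality, and the second from $\sqrt{a+b^2}\le\sqrt a+b$ for $a,b\ge0$. Since $v_i$ is supported on group $g$, we have $\sigma_i^2\le\lceil (N-1)/k\rceil\,|v_i|^2$. By (1), the sum of $|v_i|^2$ over all groups is $R_i$. This proves (3).

Now let each node round its $k$ numbers upward, by a factor of at most $1+1/N$, before sending them upstream. By induction in (2), the results increase by a factor of at most $(1+1/N)^N<3$. All nonzero values lie between $N^{-O(N)}$ and $N^{O(1)}$, so floating point numbers of $O(\log N)$ bits suffice. The pass ends within $N$ rounds. Q.E.D.

These recursions, and also the lower bound recursion of [1], have the form

$$V_i=G_i\big(\phi_i,(V_\ell)_{\ell\in O(i)}\big)+C_i(\phi_i,D_i''),\qquad \hat R_i=\Psi_i(V_i), \tag{4}$$

where $V_i\in\mathbb R^k$, $V_N=0$, and $\phi_i,D_i''$ list the data on the outgoing links of $i$. We require that all the functions be continuous, including at zero second derivatives, that $C_i(\phi_i,0)=0$, and that $G_i$ depend on $i$ only through $O(i)$. For this class the bound (3) is nearly exact.

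**Proposition 2:** Let $q$ be a prime and $N=q(k+2)-k+2$. There is a network with $N$ nodes on which every safe recursion of the form (4) has ratio at least $q\ge (N-1)/(k+2)$.

**Proof:** A source divides its traffic equally among $q$ middle nodes. Each middle node has a link to each of $(q-1)(k+1)+1$ terminal nodes. Each terminal node has a link to the destination with second derivative 1. An unused link from the destination to the source makes the network strongly connected.

The inequalities $R_i\le\hat R_i\le\rho R_i$ extend by continuity to the case where all other second derivatives are zero. In that case every middle node computes the same continuous function from its simplex of routing variables to $\mathbb R^k$.

The theorem of Bárány, Shlosman and Szűcs [10] states that, for prime $q$, a continuous map from a simplex of dimension $(q-1)(k+1)$ to $\mathbb R^k$ takes a common value at $q$ points $z^1,\dots,z^q$ lying in pairwise disjoint faces. Let $z^1$ have the largest norm among them. If every middle node uses $z^1$, the second derivative at the source is $|z^1|^2$. If the $p$th middle node uses $z^p$, it is $q^{-2}\sum_p|z^p|^2\le|z^1|^2/q$. The source produces the same estimate in both cases, so $\rho\ge q$. Q.E.D.

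For these values of $N$, the recursion (2) is therefore within a factor 3 of the best recursion (4) with $k=1$. This argument depends on all information moving upstream, and one downstream pass would tell the two cases apart. The general class requires a different construction.

## 3. A Lower Bound for All Safe Algorithms

We construct a network in which a random routing spreads the traffic of each source widely, so that its second derivative is small. We then alter the routing, without changing any message received by a source, so that much of the traffic of a typical source is concentrated on a few links. A safe algorithm must allow for the second routing when it is run on the first.

### The Network

Fix integers $B\ge1$, $d\ge1$ and $b\ge2$, and let

$$s=4d^2B,\qquad m=sb,\qquad n=m^d. \tag{5}$$

Let $U$ be the set of the $n$ words of length $d$ whose letters are pairs $(c,a)\in[s]\times[b]$.

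There is a *junction* $J_h(u)$ for each $h=0,\dots,d$ and $u\in U$. The junctions $J_0(u)$ are called *sources*. Between levels $h-1$ and $h$ there are $b$ parallel *blocks* $(h,p)$, $p\in[b]$. Block $(h,p)$ consists of an entry node $P_{hp}(u)$ and an exit node $Q_{hp}(u)$ for each $u\in U$. The links are as follows:

- from $J_{h-1}(u)$ to $P_{hp}(u)$;
- from $P_{hp}(u)$ to $Q_{hp}(w)$, for each of the $m$ words $w$ that agree with $u$ outside position $h$;
- from $Q_{hp}(u)$ to $J_h(u)$;
- from $J_d(u)$ to the destination (the *final* links);
- from the destination to each source (these carry no traffic).

Final links have second derivative 1, and all other links have second derivative $1/(nL)$. The number of nodes is $(d+1)n+2dbn+1\le4dbn$. Each block is attached to the rest of the network by exactly $2n$ *boundary* links, and no link joins two different blocks.

A junction $J_{h-1}(u)$ divides its traffic equally among its $b$ outgoing links. The routing within block $(h,p)$ is specified by a table

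$$x_{hp}:U\times[s]\to[b].$$

For each $c\in[s]$, node $P_{hp}(u)$ sends a fraction $1/s$ of its traffic to the exit whose word is obtained from $u$ by writing $(c,x_{hp}(u,c))$ in position $h$. We regard a table as an element of $[b]^M$, where $M=ns$.

Each collection $x=(x_{hp})$ defines a loopfree routing. The table $x_{hp}$ affects only the data of the nodes in block $(h,p)$. We write $R_u(x)$ and $\hat R_u(x)$ for the second derivative and its estimate at source $J_0(u)$.

**Lemma 1:** If all table entries are independent and uniform, then $E\,R_u(x)\le2^{d+1}/n$ for every $u$.

**Proof:** Fix $w\in U$ with letters $w_h=(c_h,a_h)$. Traffic from $J_0(u)$ can reach $J_d(w)$ only through the junctions $J_h(u^h)$, where $u^h=(w_1,\dots,w_h,u_{h+1},\dots,u_d)$. The fraction of the traffic of $J_{h-1}(u^{h-1})$ that reaches $J_h(u^h)$ is $Z_h/m$, where

$$Z_h=\big|\{p\in[b]:x_{hp}(u^{h-1},c_h)=a_h\}\big|.$$

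The $Z_h$ are independent binomial variables with parameters $b$ and $1/b$, so $EZ_h^2=2-1/b$. The final link leaving $J_d(w)$ therefore contributes at most $2^d/n^2$ to the expectation of (1). There are $n$ final links, and the remaining links together contribute at most $L\cdot 1/(nL)=1/n$. Q.E.D.

### Routings That the Sources Cannot Distinguish

Fix a deterministic algorithm of cost $B$. Let $S_{hp}(x)$ be the set of tables which, when substituted for $x_{hp}$ with all other tables unchanged, leave the records of the boundary links of block $(h,p)$ unchanged. This set contains $x_{hp}$. The next lemma, which follows the idea of [5], shows that such substitutions can be made in all blocks at once.

**Lemma 2:** If $x'_{hp}\in S_{hp}(x)$ for every block $(h,p)$, then $\hat R_u(x')=\hat R_u(x)$ for every $u$.

**Proof:** Let $\mathcal E$ be the execution on $x$, and let $\mathcal E_{hp}$ be the execution in which only $x_{hp}$ is replaced by $x'_{hp}$. By hypothesis these two agree on the boundary links of block $(h,p)$. We claim that, in the execution on $x'$, every node of block $(h,p)$ sends and receives the same messages as in $\mathcal E_{hp}$, and every node outside the blocks sends and receives the same messages as in $\mathcal E$.

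Suppose this holds before a given round. Each node then has the same data and history as in the execution with which it is being compared, so it sends the same messages. Consequently the claimed messages are received over links within a block, and over links with both ends outside the blocks. They are also received over the boundary links of $(h,p)$, since $\mathcal E$ and $\mathcal E_{hp}$ agree there. The claim follows by induction. The sources lie outside the blocks, so their estimates are unchanged. Q.E.D.

The sets $S_{hp}(x)$ are large enough to come close to most tables. Let $\operatorname{dist}(y,S)$ be the least number of entries in which a table $y$ differs from a member of $S$.

**Lemma 3:** If $x$ is uniform and $y\in[b]^M$ is uniform and independent of $x$, then for every block

$$E\operatorname{dist}\big(y,S_{hp}(x)\big)\le\frac{M}{2d}. \tag{6}$$

**Proof:** We use the bounded differences inequality [11]. It states that if $f$ is a function of $M$ independent variables, and changing one variable changes $f$ by at most 1, then $\Pr(f\le Ef-\lambda)\le\exp(-2\lambda^2/M)$ for $\lambda\ge0$. For a fixed nonempty $S$, take $f=\operatorname{dist}(y,S)$ and $\lambda=Ef$. Since $\Pr(f=0)=|S|/b^M$, we obtain

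$$E\operatorname{dist}(y,S)\le\sqrt{\tfrac M2\ln\big(b^M/|S|\big)}. \tag{7}$$

Now fix all tables other than $x_{hp}$. The records of the $2n$ boundary links partition $[b]^M$ into at most $2^{2nB}$ classes, and $S_{hp}(x)$ is the class containing $x_{hp}$. The expectation of $\ln(b^M/|S_{hp}(x)|)$ is the entropy of this partition, and so is at most $2nB\ln2$. By (7), Jensen's inequality and (5),

$$E\operatorname{dist}\big(y,S_{hp}(x)\big)\le\sqrt{MnB\ln2}=M\sqrt{\frac{B\ln2}{s}}\le\frac M{2d}.\qquad\text{Q.E.D.}$$

We now make the blocks of each stage imitate a common table. Let $y_1,\dots,y_d$ be uniform tables, independent of each other and of $x$. Define $x'_{hp}$ to be the member of $S_{hp}(x)$ nearest to $y_h$, with ties broken lexicographically. Note that $x'_{hp}$ depends only on $x$ and $y_h$.

**Lemma 4:** If $u\in U$ is uniform and independent of all the tables, then $E\,R_u(x')\ge1/(4s^d)$.

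**Proof:** Given $u$ and $c_1,\dots,c_d\in[s]$, let $v^0=u$, and obtain $v^h$ from $v^{h-1}$ by writing $(c_h,y_h(v^{h-1},c_h))$ in position $h$. Let $W$ be the set of the $s^d$ words $v^d$ obtained as $c_1,\dots,c_d$ vary. Let $\theta$ be the fraction of the input at $J_0(u)$ which, under the routing $x'$, reaches the junctions $J_d(w)$ with $w\in W$. Keeping only the corresponding final links in (1) and applying the Cauchy–Schwarz inequality, we have

$$R_u(x')\ge\theta^2/s^d. \tag{8}$$

To estimate $\theta$, follow a packet from $J_0(u)$. At stage $h$ it chooses a block $p_h\in[b]$ and an index $c_h\in[s]$, uniformly and independently. It reaches a word of $W$ provided that

$$x'_{hp_h}(v^{h-1},c_h)=y_h(v^{h-1},c_h),\qquad h=1,\dots,d. \tag{9}$$

We bound the probability that the $h$th equation fails. The probability is taken over $u$, $x$, the tables $y_1,\dots,y_d$ and the choices of the packet.

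The word $v^{h-1}$ is a function of $u$, $c_1,\dots,c_{h-1}$ and $y_1,\dots,y_{h-1}$. It is therefore independent of $(x,y_h,p_h,c_h)$. It follows that the letter $(c_h,y_h(v^{h-1},c_h))$ is uniform given $v^{h-1}$, and by induction every $v^h$ is uniform on $U$.

Thus $(v^{h-1},c_h)$ is a uniformly chosen table position, independent of $(x,y_h,p_h)$. By Lemma 3, the $h$th equation of (9) fails with probability

$$\frac1b\sum_{p=1}^b\frac{E\operatorname{dist}(y_h,S_{hp}(x))}{M}\le\frac1{2d}.$$

Summing over $h$ gives $E\theta\ge1/2$. Hence $E\theta^2\ge1/4$, and the result follows from (8). Q.E.D.

### The Lower Bound

**Proposition 3:** Let $B\ge1$, $d\ge1$ and $b\ge2$ be integers, and let $s=4d^2B$. There is a network with at most $4d\,b^{d+1}s^d$ nodes on which every safe algorithm of cost $B$ has ratio

$$\rho\ge\frac{b^d}{2^{d+3}}. \tag{10}$$

The same bound holds on a network with at most $16d\,b^{d+2}s^{d+1}$ nodes, each having at most two incoming and two outgoing links.

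**Proof:** Consider the network constructed above. There are finitely many collections $x$, so for almost every random string the estimates are upper bounds for all of them. Fix such a string. By Lemma 2,

$$\hat R_u(x)=\hat R_u(x')\ge R_u(x').$$

By Lemma 4, the average of $\hat R_u(x)$ over $u$ and $x$ is at least $1/(4s^d)$. Averaging over the random string as well, and using Lemma 1, we obtain

$$\frac1{4s^d}\le E\hat R_u(x)\le\rho\,E R_u(x)\le\rho\,\frac{2^{d+1}}{(sb)^d}.$$

This is (10).

For the second assertion, replace each node by two binary trees with a common root. One is directed toward the root and has a leaf for each incoming link. The other is directed away from the root and has a leaf for each outgoing link. The root takes the role of the original node. Choose the routing in the outgoing tree so as to reproduce the original fractions, splitting equally at tree nodes that receive nothing. The new nodes belong to the block, if any, of the node they replace.

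Keep second derivative 1 on the final links, and give all other links the value $1/(nL)$, where $L$ is the new number of links. Each block still has $2n$ boundary links, and the fractions of traffic on the final links are unchanged. Hence Lemmas 1–4 remain valid, and so does (10). The original network has $dbnm+2dbn+2n\le4dbnm$ links, and the new one has at most four nodes for each of these. Q.E.D.

Choosing the number of stages gives the main result.

**Proposition 4:** Let $N\ge4$ and $B\ge1$ be integers. Suppose that every network with at most $N$ nodes admits a safe algorithm of cost $B$ and ratio $\rho$.

a) For every $d\ge1$ there is a constant $\kappa_d>0$, depending only on $d$, such that

$$\rho\ge\kappa_d\,(N/B^d)^{d/(d+1)}.$$

In particular $\rho\ge\frac1{128}\sqrt{N/B}$.

b) There is an absolute constant $C$ such that, if $B\ge\log N$, then

$$\rho\ge N\cdot2^{-C\sqrt{\log N\,\log B}}.$$

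For part b) the hypothesis is needed only for networks in which each node has at most two incoming and two outgoing links.

**Proof:** a) Define $\tau$ by $4d\,\tau^{d+1}s^d=N$. If $\tau\ge2$, Proposition 3 with $b=\lfloor\tau\rfloor\ge\tau/2$ gives

$$\rho\ge\tau^d/2^{2d+3}. \tag{11}$$

If $\tau<2$, then (11) holds because $\rho\ge1$. Substituting $s=4d^2B$ gives the result.

b) Let $\nu=\log N$ and $\mu=\log B\ge1$. Since $\rho\ge1$, we may assume $\mu<\nu$. Take $d=\lceil\sqrt{\nu/\mu}\,\rceil$. Then $d^2\le4\nu\le4B$, so that $s\le16B^2$ and $\log s\le6\mu$. Define $\tau$ by $16d\,\tau^{d+2}s^{d+1}=N$. The second part of Proposition 3 gives (11) as before, and therefore

$$\log\rho\ge\nu-\frac{2\nu}{d+2}-\log(16d)-6(d+1)\mu-2d-3.$$

Every subtracted term is $O(\sqrt{\nu\mu})$. Q.E.D.

Propositions 1 and 4 agree at both ends of the range. A constant ratio requires cost $\Omega(N)$ and is attained at cost $O(N\log N)$. Cost $N^{o(1)}$ forces ratio $N^{1-o(1)}$, and the recursion (2) attains ratio $O(N)$ at cost $O(\log N)$. In between there is a gap which we have not closed. For fixed $\varepsilon>0$, ratio $N^{1-\varepsilon}$ requires cost $N^{\Omega(\varepsilon^2)}$, while Proposition 1 uses $O(N^\varepsilon\log N)$.

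In an operating network the nodes can also measure the flows on their links. This does not materially help. Give each source unit input and all other nodes none. Every link flow is then a multiple of $1/n$ between $0$ and $n$, so the measurements can be simulated by one downstream pass of cost $O(\log N)$. The lower bounds thus remain valid with $B$ replaced by $B+O(\log N)$.

The requirement of safety, on the other hand, is essential. For our problem the estimator of [3] amounts to the recursion

$$Y_i=\sum_\ell\phi_{i\ell}\big(\sqrt{D''_{i\ell}}\;\xi_{i\ell}+Y_\ell\big),\qquad Y_N=0,$$

with independent standard normal variables $\xi_{i\ell}$. By (1), $Y_i$ is normal with mean zero and variance $R_i$. The mean square of $O(\varepsilon^{-2}\log N)$ independent copies is then within a factor $1\pm\varepsilon$ of $R_i$ at all nodes, with high probability. We also note that Proposition 4 limits the accuracy of scaling factors. It does not bound the rate of routing methods that choose their steps by other means, such as a line search.

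## 4. An Example Concerning the Upper Bound to Newton's Method

Since each node scales its step separately, the steps of several nodes can together be too long. The algorithm of Section 4 of [1] guards against this by computing a trial step, bounding its effect on the traffic downstream, and choosing the actual step accordingly. For quadratic delays it never increases the objective ([1], Proposition 4). We show that this guarantee cannot be supplemented by a polynomial bound on the number of iterations.

### The Algorithm

We state the iteration for a single destination and unit stepsize, writing $z^+=\max(z,0)$. The trial change $\Delta\phi^*$ is that of the first algorithm of [1]. At node $i$ it minimizes

$$\sum_\ell\Big[\Big(D'_{i\ell}+\frac{\partial D}{\partial r_\ell}\Big)\Delta\phi_{i\ell}+\frac{t_i}{2}(D''_{i\ell}+\bar R_\ell)(\Delta\phi_{i\ell})^2\Big]. \tag{12}$$

The new routing variables must be nonnegative and sum to one, and certain links with $\phi_{i\ell}=0$ are blocked. A downstream pass then computes the quantities denoted by $\Delta t_\ell^{*+}$ in [1], namely

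$$T_\ell=\sum_{i\ne N}\Big[t_i(\Delta\phi^*_{i\ell})^++T_i\big(\phi_{i\ell}+(\Delta\phi^*_{i\ell})^+\big)\Big]. \tag{13}$$

Finally, in an upstream pass, node $i$ chooses the actual change $\Delta\phi_i$ to minimize

$$\sum_\ell\Big[(D'_{i\ell}+\bar D'_\ell)\Delta\phi_{i\ell}+\frac12(t_iD''_{i\ell}+\beta_{i\ell})(\Delta\phi_{i\ell})^2\Big]. \tag{14}$$

The constraints are as before, and in addition each nonzero $\Delta\phi_{i\ell}$ must have the sign of $\Delta\phi^*_{i\ell}$. All the $\beta_{i\ell}$ are nonnegative, and $\beta_{i\ell}=H_\ell/\Delta\phi^*_{i\ell}$ when $\Delta\phi^*_{i\ell}>0$. Here $H_\ell$ is the quantity $D''^{+}_\ell$ of [1]. With $\bar\phi=\phi+\Delta\phi$ and $\bar D'_N=H_N=0$, the recursions are

$$\bar D'_i=\sum_\ell\bar\phi_{i\ell}\big(D'_{i\ell}+D''_{i\ell}t_i\Delta\phi_{i\ell}+\bar D'_\ell\big), \tag{15}$$

$$H_i=\sum_\ell\Big[D''_{i\ell}\bar\phi_{i\ell}^2T_i+H_\ell\frac{\big(\phi_{i\ell}+(\Delta\phi_{i\ell})^+\big)^2}{\phi_{i\ell}+(\Delta\phi^*_{i\ell})^+}\Big]. \tag{16}$$

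The coefficients of $T_i$ in (13) can sum, over the outgoing links of $i$, to as much as 2. The example makes this excess accumulate along a path.

### The Example

For $n\ge1$, take nodes $1,\dots,n+1$, nodes $1',\dots,n'$, and the destination $N=2n+2$. For each $j\le n$ there is a direct link $(j,j+1)$ and a detour consisting of $(j,j')$ and $(j',j+1)$. There is also a link $(n+1,N)$ and an unused link $(N,1)$.

At flow $F$, a direct link has delay $9nF+F^2/2$, and every other link has delay $F+F^2/2$. Thus all second derivatives equal 1. The only input is $r_1=1$. We write $x_j=\phi_{jj'}$ and start from $x_j=1/4$ for all $j$.

**Proposition 5:** In this example the first trial step leads to an optimal routing. Nevertheless, after any number

$$k\le\frac{(9/8)^n}{36n}$$

of iterations of the algorithm (12)–(16), the total delay is at least $n$ times its minimum.

**Proof:** Consider an iteration at which $1/4\le x_j\le1/2$ for all $j$. All routing variables are positive, so no link is blocked, and $t_j=1$ for $j=1,\dots,n+1$. The marginal delay of the $j$th direct link exceeds that of its detour by

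$$g_j=(9n+1-x_j)-2(1+x_j)=9n-1-3x_j .$$

By (2), $\bar R_i\le1+\max_{\ell\in O(i)}\bar R_\ell$, so $\bar R_{j+1}\le2n-1$ and $\bar R_{j'}\le2n$. If node $j$ moves a fraction $y$ to the detour, then (12) equals $-g_jy+\frac12a_jy^2$, where $a_j\le4n+1\le g_j$. The trial step is therefore the largest feasible one, $y=1-x_j$. It leads to $x_1=\dots=x_n=1$, which is optimal because $\partial D/\partial x_j=-g_j<0$ throughout $[0,1]^n$.

From (13) we have $T_1=0$, $T_{j'}=1-x_j+T_j$ and $T_{j+1}=(1-x_j)T_j+T_{j'}$. Hence

$$1+T_{n+1}=\prod_{j=1}^n(2-x_j). \tag{17}$$

From (16) we have $H_{n+1}=T_{n+1}$, $H_{j'}\ge H_{j+1}$, and

$$H_j\ge(1-x_j)H_{j+1}+x_j^2H_{j'}\ge(1-x_j+x_j^2)H_{j+1}.$$

Each factor $1-x_j+x_j^2$ is at most 1, and $(2-x)(1-x+x^2)=1+(1-x)^3$. Using (17), we obtain for every $j$

$$H_{j'}\ge T_{n+1}\prod_{i=1}^n(1-x_i+x_i^2)\ge\prod_{i=1}^n\big[1+(1-x_i)^3\big]-1\ge(9/8)^n-1. \tag{18}$$

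Node $j'$ has only one outgoing link, so (15) gives $\bar D'_{j'}=D'_{j',j+1}+\bar D'_{j+1}$. If the actual change at node $j$ moves a fraction $y\ge0$ to the detour, then (14) equals

$$-g_jy+\tfrac12(2+\beta_{jj'}+\beta_{j,j+1})y^2 .$$

Here $g_j\le9n$, $\beta_{j,j+1}\ge0$ and $\beta_{jj'}=H_{j'}/(1-x_j)\ge H_{j'}$. By (18), the minimizer satisfies

$$0\le y\le9n\,(8/9)^n.$$

It follows by induction that all the $x_j$ remain in $[1/4,1/2]$ for the stated number of iterations. During this time the direct links alone contribute at least $9n^2/2$ to the delay. The minimum delay is $\frac32(2n+1)\le9n/2$. Q.E.D.

The same proof applies if the quadratic term of (14) is divided by a stepsize $\alpha<1$, as in the globally convergent version in [1], since this only reduces the bound on $y$.
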